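# On the Similarity Operators that Make Query Answering under Chains of Matching Dependencies Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching dependencies (MDs) are entity resolution rules that require tuples with similar values on some attributes to be made equal on others. The resolved answers to a query are those true in all outcomes with the fewest changes. Computing them is known to be intractable for two interacting MDs whose similarity operators have infinitely many mutually dissimilar values. We ask which property of the operators is really responsible. We give every operator a degree, 0, 1 or 2, and consider chains of MDs between two relations, where each MD compares the attributes matched by the previous one and no left-hand side is identically true. For the atomic query, the problem is $\Theta_2^p$-complete if two consecutive left-hand sides each have total degree at least 2, and is in PTIME otherwise. For arbitrary operators, the admissible update values are listed in the input. For equality, finite domains and bounded numerical tolerances, they may be unrestricted. In particular, an exact match followed by a tolerance test is tractable on a fixed interval and intractable on a fixed square.

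## 1 Introduction

When several records describe one real-world object, *entity resolution* has to recognize them and reconcile their values. *Matching dependencies* (MDs) [6] express a reconciliation policy declaratively: tuples that are similar on some attributes must receive equal values on others. In the semantics of Gardezi, Bertossi and Kiringa [7], the common values can be chosen freely. The preferred outcomes are those with the fewest changes, and the *resolved answers* to a query are those true in all of them.

**Example 1.** Two feeds report the positions of sensors along a road of fixed length. Positions are similar when they differ by at most 1.

| Feed | Sensor | Pos | Zone |
|---|---|---|---|
| $R$ | $s_1$ | 4.0 | north |
| $S$ | $s_1$ | 4.8 | north |
| $R$ | $s_2$ | 6.1 | south |
| $S$ | $s_2$ | 5.5 | south |

$$R[\mathit{Sensor}]=S[\mathit{Sensor}]\to R[\mathit{Pos}]\doteq S[\mathit{Pos}],\qquad R[\mathit{Pos}]\approx S[\mathit{Pos}]\to R[\mathit{Zone}]\doteq S[\mathit{Zone}].$$

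The first MD makes us choose one position per sensor. If we choose 4.8 and 5.5, the sensors become similar by accident, and the second MD forces their zones to be matched. □

Bertossi and Gardezi [3] trace the intractability of resolved query answering to such accidental similarities, and give syntactic conditions for NP-hardness. Their hardness theorem for pairs of MDs assumes that every operator has an infinite set of mutually dissimilar values, and their dichotomy assumes transitivity. The extended version [4, Proposition 1] gives tractability when all operators are transitive and none has such a set. The tolerance in Example 1 is not transitive and has no such set, so these results do not apply.

Here we fix the shape of the MDs and ask: *which similarity operators make the problem intractable?* The answer depends on two patterns in the similarity matrix, *diagonals* and *ladders*, which divide MDs into *narrow* and *wide* ones. We prove the following for arbitrary operators, with the admissible update values listed in the input. The algorithms handle conjunctive queries without repeated bound variables, and the lower bounds hold for the atomic query.

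- A linear pair on two predicates, with disjoint right-hand sides, is tractable whenever its second MD is narrow (Theorem 1).
- A chain of any length (Definition 1) is $\Theta_2^p$-complete if two consecutive MDs are wide, and tractable otherwise (Theorem 2).
- For chains of length two with a wide first MD, the same criterion holds when the second MD also compares additional unchangeable attributes (Theorem 3).
- For the single-predicate pair that is the running example of [3], a dichotomy holds with a different criterion (Theorem 4).

For equality, finite domains and tolerances, the three dichotomies also hold with unrestricted update values (Corollary 1). Thus Example 1 is tractable, but becomes $\Theta_2^p$-complete when positions range over a fixed square.

## 2 Preliminaries

An MD $m$ on predicates $R,S$ has the form
$$\textstyle\bigwedge R[A]\approx S[B]\ \to\ \bigwedge R[C]\doteq S[E].$$
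Its sets of left and right attributes are $\mathit{LHS}(m)$ and $\mathit{RHS}(m)$. The operators $\approx$ are reflexive and symmetric, and may differ between conjuncts. Every domain has at least two values. Tuples have fixed identifiers, so several tuples may carry the same values. An *R-component* of $m$ is a class of attributes connected by its $\doteq$-conjuncts [3]. Until Section 6, $R$ and $S$ are distinct.

For sets $X,Y$ of attribute names common to $R$ and $S$, we write $X\to Y$ for $R[X]\approx S[X]\to R[Y]\doteq S[Y]$. Two $X$-vectors are similar when they are similar on every attribute.

**Definition 1.** (a) A *linear pair* $(m_1,m_2)$ is a pair of MDs such that $\mathit{RHS}(m_i)$ meets $\mathit{LHS}(m_j)$ exactly when $(i,j)=(1,2)$. As in the theorems on pairs in [3], we also require disjoint right-hand sides.

(b) A *chain* consists of MDs $m_j\colon X_{j-1}\to X_j$, for $1\le j\le\ell$. The sets $X_0,\dots,X_\ell$ are non-empty and pairwise disjoint, and each of $X_0,\dots,X_{\ell-1}$ has two dissimilar vectors.

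(c) A *filtered pair* is obtained from a chain of length two by replacing $m_2$ with $X_1\cup F\to X_2$, where $F$ is disjoint from all $X_j$. □

An attribute that is matched but not subsequently compared can be accommodated by declaring all its values similar.

For disjoint right-hand sides, the chase of [7, Definitions 2–4] has the following description. A *cluster* of a graph is a connected component with at least one edge. The graph $G_j(D)$ joins an $R$-tuple and an $S$-tuple when they satisfy the left-hand side of $m_j$ in $D$. A cluster of $G_j(D)$ and an R-component of $m_j$ determine a *cell*: the positions of these tuples on these attributes. Cells are exactly the classes of positions connected by required matches.

In a *chase step* $D\mapsto D'$, every cell receives a common value. This value is arbitrary if the positions of the cell disagree in $D$, and is their old value if they agree. All other positions are unchanged. In particular, it is always legal to give a cell a value that already occurs in it.

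Consider a sequence $D=D_0\mapsto\cdots\mapsto D_\ell$, where $\ell$ is the number of MDs and a stable instance may repeat. By induction, the values on $\mathit{LHS}(m_j)$ are fixed from $D_{j-1}$ on, and those on $\mathit{RHS}(m_j)$ from $D_j$ on. So the *resolved instances* are exactly the possible $D_\ell$. The *cost* of $D_\ell$ is the number of positions where it differs from $D$. Those of minimum cost are the *minimally resolved instances* (MRIs). For a fixed query $\mathcal Q$ and set $M$ of MDs, $\mathit{RA}(\mathcal Q,M)$ asks, given $D$ and $\bar c$, whether $\mathcal Q(\bar c)$ holds in every MRI.

An arbitrary operator may be undecidable, or may show its structure only on extremely long values. We separate the structure of an operator from its encoding as follows.

**Definition 2.** In $\mathit{RA}^{\mathrm{tab}}(\mathcal Q,M)$, the input also contains a *table* for each attribute: a finite set of names for admissible values, including those in $D$, together with their similarities. Attributes that are compared or matched with each other share a table. Each table is guaranteed to be isomorphic to a finite part of the actual domain with its operators. Update values are taken from the tables. □

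A conjunctive query is *simple* if no bound variable occurs twice. An example is the *atomic query* $\mathcal Q_S\colon S(\bar x)$, whose variables are distinct and free.

The class UJCQ in [3] also permits joins on unchangeable attributes. In the presence of self-joins, these cause intractability for reasons unrelated to similarity. Under the single MD $A\to B$ with equality, tuples $R(v,0),S(v,1)$ turn the MRIs into truth assignments, and unmatched $R$-tuples provide truth constants. A query that joins four $R$-atoms with a list of clauses $v_1\vee v_2\vee\neg v_3\vee\neg v_4$ can then say that some clause is false, which makes $\mathit{RA}$ coNP-hard.

For a simple query, $\mathcal Q(\bar c)$ is a conjunction of *patterns*, each saying that some tuple has given constants on given attributes. Let $\mathit{opt}$ be the cost of an MRI. Let $\mathit{opt}_\pi$ be the least cost of a resolved instance in which the pattern $\pi$ fails, or $\infty$ if there is none. Then $\bar c$ is a resolved answer iff $\mathit{opt}<\mathit{opt}_\pi$ for all its patterns.

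Binary search finds these numbers with logarithmically many NP queries. So, for simple queries and the MDs considered here, $\mathit{RA}^{\mathrm{tab}}$ is in $\Theta_2^p=\mathrm P^{\mathrm{NP}[\log]}$. The same class arises for cardinality-based database repairs [9].

## 3 Diagonals, Ladders and Degrees

**Definition 3.** Values $a_1,\dots,a_n,b_1,\dots,b_n$ form a *diagonal* of length $n$ if $a_i\approx b_j\Leftrightarrow i=j$. They form a *ladder* if $a_i\approx b_j\Leftrightarrow i\le j$.

An operator has *degree* 2 if it has arbitrarily long diagonals. Otherwise it has degree 1 if it has arbitrarily long ladders, and degree 0 if it does not. The degree of a conjunction is the sum of the degrees of its conjuncts. An MD is *wide* if its left-hand side has degree at least 2, and *narrow* otherwise. □

In both patterns the $a_i$ are distinct, and so are the $b_i$. A set of mutually dissimilar values is a diagonal with $a_i=b_i$, so the hypothesis of [3] implies degree 2. This covers equality on an infinite domain and edit distance thresholds. Operators on finite domains have degree 0.

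**Example 2.** Fix integers $L\ge2$ and $d\ge1$. The *tolerance* on the rational points of $[0,L]^d$ is $\|x-y\|_\infty\le1$. Its sets of mutually dissimilar values have bounded size.

For $d=1$ it has degree 1. The values $a_i=1+i/n$ and $b_i=i/n$ form a ladder. If $a<a'<a''$ lie in an interval of length 1, every value similar to $a'$ is similar to $a$ or $a''$. Hence diagonals have length at most $2L$.

For $d\ge2$ it has degree 2. With $\delta=1/(n+1)$, the points $a_i=(i\delta,1+i\delta)$ and $b_i=(1+i\delta,i\delta)$, padded with zeros, form a diagonal. □

The *point* of a tuple for $m_j$ consists of its predicate and its values on $\mathit{LHS}(m_j)$. Its *original point* is its point in $D$. Let $H_j$ be the bipartite graph on all points allowed by the tables, with an edge whenever the left-hand side of $m_j$ holds. It has polynomial size. If $Z$ is the set of points occurring in $D_i$, the clusters of $G_j(D_i)$ correspond to those of the induced subgraph $H_j[Z]$.

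**Lemma 1.** If $m_j$ is narrow, there is a constant $k$, independent of the input, such that no induced matching of $H_j$ has more than $k$ edges.

*Proof.* Take an induced matching with edges $r_is_i$, where the $r_i$ are the $R$-points. Colour each pair $i<i'$ by the truth values of all conjuncts on $(r_i,s_{i'})$ and on $(r_{i'},s_i)$. If the matchings are unbounded, Ramsey's theorem gives arbitrarily large monochromatic sets of one fixed colour.

On such a set, all conjuncts hold on $(r_i,s_i)$, and in each of the two directions some conjunct always fails. If one conjunct fails in both directions, its values form a diagonal. Otherwise two different conjuncts fail in exactly one direction each, and their values form ladders, after reversing the indices if necessary. In both cases $m_j$ is wide. □

Ramsey arguments of this kind appear in [5], where diagonals occur as co-matchings of the complementary relation.

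## 4 Tractability and Narrow Dependencies

A wide MD can make unboundedly many independent choices, so the resolved instances cannot simply be listed. We show that a subsequent narrow MD lets these choices interact only through a bounded number of tuples.

**Theorem 1.** Let $M$ be (a) a linear pair whose second MD is narrow, or (b) a chain without two consecutive wide MDs. Then $\mathit{RA}^{\mathrm{tab}}(\mathcal Q,M)$ is in PTIME for every simple query $\mathcal Q$.

The proof computes $\mathit{opt}$ and $\mathit{opt}_\pi$. It uses narrowness only through a common bound $k$ as in Lemma 1, for the given tables. "Bounded" will mean bounded in terms of $M$ and $k$.

Write $N(Z)$ for the set of vertices with a neighbour in $Z$. For narrow $m_j$, every set $Z$ of points satisfies
$$N(Z)=N(Z')\quad\text{for some }Z'\subseteq Z\text{ with }|Z'|\le2k.\tag{1}$$
Indeed, on each side take a minimal subset with the same neighbourhood. Its members have private neighbours, and these give an induced matching. This observation is known from [2].

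**Definition 4.** A *frame* in a graph $H$ is a pair of vertex sets $W\subseteq P$ such that every non-isolated vertex of $H[P]$ has a neighbour in $W$, and every cluster of $H[P]$ meets $W$ in a connected set. □

If $W\subseteq Z\subseteq P$, the clusters of $H[Z]$ are exactly the sets $K\cap Z$, for $K$ a cluster of $H[P]$. A frame therefore determines the clusters without determining $Z$.

**Lemma 2.** For narrow $m_j$, one can list in polynomial time frames $(W,P)$ in $H_j$, with $W$ bounded, such that every set $Z$ of points satisfies $W\subseteq Z\subseteq P$ for one of them.

*Proof.* Let $Z_1,\dots,Z_q$ be the clusters of $H_j[Z]$, so that $q\le k$, and let $Z_0$ be its isolated vertices. By (1), choose bounded sets $W_r\subseteq Z_r$ with $N(W_r)=N(Z_r)$. For $r\ge1$, make $W_r$ connected by adding shortest paths inside $Z_r$. These paths are induced, so they have at most $3k+1$ vertices.

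Let $P_r$ consist of the points $x$ such that $N(x)\subseteq N(W_r)$ and, for all $0\le s\le q$,
$$x\in N(W_s)\iff s=r\ge1.$$
The $P_r$ are disjoint, and $Z_r\subseteq P_r$. If $x\in P_r$ is adjacent to $y\in P_s$, then $y\in N(W_r)$, so $r=s\ge1$. For $r\ge1$, every member of $P_r$ has a neighbour in $W_r$. Thus $(\bigcup W_r,\bigcup P_r)$ is a frame as required.

This frame depends only on $W_0,\dots,W_q$. We try all such bounded sequences and keep those that yield frames. □

In a chain we must also handle a wide MD that follows a narrow one. Reflexivity gives, for $j<\ell$,
$$t\text{ is in a cluster of }G_j(D_i)\ \Longrightarrow\ t\text{ is in a cluster of }G_{j+1}(D_{i+1}),\tag{2}$$
because $t$ then shares its $X_j$-vector with a tuple of the other predicate. Let $T_j^i$ be the set of tuples that lie in a cluster of $G_j(D_h)$ for some $h<i$.

**Lemma 3.** In case (b) of Theorem 1, for all $i,j\le\ell$ one can list in polynomial time a family of sets that contains $T_j^i$ for every chase sequence.

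*Proof.* We have $T_j^0=\emptyset$, and $T_1^i$ is determined by $D$. Let $j\ge2$ and $i\ge1$. Let $Z$ be the set of points for $m_j$ occurring in $D_0,\dots,D_{i-1}$. Then
$$T_j^i=T_{j-1}^{i-1}\cup\{t:\text{the original point of }t\text{ is in }N(Z)\}.$$
Indeed, $T_{j-1}^{i-1}\subseteq T_j^i$ by (2), and all other tuples keep their original points up to $D_{i-1}$.

Let $Z^0$ be the set of original points. Then $N(Z)=N(Z^0\cup Z')$ for a bounded $Z'$. If $m_j$ is narrow, this follows from (1). Otherwise $m_{j-1}$ is narrow and has at most $k$ clusters per step, so $|Z\setminus Z^0|\le2k\ell$. We combine every bounded $Z'$ with the list for $T_{j-1}^{i-1}$, obtained by induction. □

*Proof of Theorem 1.* In case (a), treat $m_1$ as wide. The *move* $(j,i)$, for $0\le i<j$, is the update of $\mathit{RHS}(m_j)$ in the step $D_i\mapsto D_{i+1}$. Nothing else changes any value.

A move $(j,0)$ with $m_j$ wide is *free*. For each cluster of $G_j(D)$ we introduce a variable, ranging over the polynomially many legal updates of its cells. Every other move $(j,i)$ is described by a *plan*, which consists of:

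1. A bounded number of *pinned* tuples, with prescribed values on $\mathit{LHS}(m_j)$ and $\mathit{RHS}(m_j)$. Their prescribed points are the *pinned points*.
2. A set $U$ of tuples and a frame $(W,P)$ in $H_j$.
   - If $m_j$ is narrow, then $U=\emptyset$, the frame comes from Lemma 2, and all points of $W$ are pinned.
   - If $m_j$ is wide, so that $i\ge1$, then $U$ is the complement of a set listed for $T_{j-1}^i$ in Lemma 3. Here $W=P$ consists of the pinned points and the original points of $U$.
3. A new value for each R-component and each *live* cluster of $H_j[P]$, meaning one that contains a pinned point. If the prescribed values of the pinned tuples in the cluster agree on the R-component, the new value must be that value.

There are polynomially many plans. Fix one for each move that is not free. An assignment to the variables then generates a sequence $D_0,\dots,D_\ell$: in a planned move, tuples whose points lie in a live cluster receive its new values, and the others keep their values.

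In case (b), let $I(t)$ be the set of all $w$ such that $m_w$ is wide and $t$ lies in a cluster of $G_w(D)$. Let $z_{t,w}$ be the variable of that cluster. Call $t$ *driven* in a planned move $(j,i)$ if $j-i\in I(t)$. In case (a), no tuple is driven.

The assignment is *valid* if the following hold for each planned move $(j,i)$:

- (V1) The pinned tuples have their prescribed values in $D_i$.
- (V2) All points occurring in $D_i$ lie in $P$, and only tuples of $U$ have points in clusters that are not live.
- (V3) The tuples of $U$ have their original points in $D_{i-1}$ and $D_i$.
- (V4) The driven tuples have their points in live clusters.

By convention, a driven tuple that violates (V4) receives a fixed default vector instead of keeping its values. This affects only invalid assignments.

*Valid assignments generate chase sequences.* Suppose the steps up to $D_i$ are legal, and consider a planned move $(j,i)$. By (V1)–(V3), the set of points in $D_i$ lies between $W$ and $P$. So the frame gives the true clusters of $G_j(D_i)$. Live clusters are updated legally, by item 3 and (V1). Any other cluster consists of tuples of $U$. By (V3) it was already connected in $G_j(D_{i-1})$, so its cells agree in $D_i$ and are rightly left unchanged.

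*Every chase sequence is generated in this way.* Read the assignment off the free moves, and choose the plans as follows.

For narrow $m_j$, take a frame for the points of $D_i$ from Lemma 2, and pin one tuple for each point of $W$. All clusters are then live.

For wide $m_j$, let $U$ be the complement of $T_{j-1}^i$. The tuples outside $U$ got their $X_{j-1}$-vectors from clusters of the narrow MD $m_{j-1}$, so they occupy at most $2k\ell$ points. Pin one tuple for each of these points.

In both cases there are boundedly many live clusters. For each of their cells that disagrees, pin at most two more tuples that witness the disagreement. Take the new values from $D_{i+1}$. Then item 3 and (V1)–(V3) hold. By (2), a driven tuple lies in a cluster of $G_{j-1}(D_{i-1})$ and in one of $G_j(D_i)$. It is therefore outside $U$, and (V4) follows from (V2). The remaining clusters cannot change, as shown above, so the plans reproduce the sequence.

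*The variables do not interact.* In case (a), all values of a tuple, at all times, depend only on the variable of its $m_1$-cluster, if it has one. In case (b) we claim, for $0\le i\le j$:

> The vector $t[X_j]$ in $D_i$ depends only on $z_{t,w}$, where $w$ is the least element of $I(t)\cap[j-i+1,j]$. It depends on no variable if this set is empty.

This is clear for $i=0$ and after free moves. After a planned move $(j,i)$, the relevant interval is $[j-i,j]$. The new vector is a function of $t[X_{j-1}]$ and $t[X_j]$ in $D_i$, whose intervals are $[j-i,j-1]$ and $[j-i+1,j]$.

If $t$ is driven, then $i\ge1$, only the first argument is used, and it depends only on $z_{t,j-i}$. Otherwise, $I(t)$ meets $[j-i+1,j]$ and $[j-i,j]$ in the same set. Its intersection with $[j-i,j-1]$ is then empty or has the same least element. This proves the claim.

In particular, the whole final tuple $t$ depends on at most one variable, namely $z_{t,\min I(t)}$. So, in both cases, validity and the failure of a pattern are conjunctions of conditions on at most one variable each. The cost is a sum of terms with at most one variable each. We minimize over each variable separately, and then over all choices of plans. This gives $\mathit{opt}$ and $\mathit{opt}_\pi$ in polynomial time. □

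## 5 Intractability for Consecutive Wide Dependencies

We reduce from *Vertex Cover Member*: given a graph $(V,E)$ with $n$ vertices and a vertex $v_0$, does some minimum vertex cover contain $v_0$? This problem is $\Theta_2^p$-complete [8], and so is its complement. We may assume that there are no isolated vertices. None of the arguments below depends on which values are admissible besides those in the instance.

If an operator has arbitrarily long diagonals, or ladders, then a table containing one of any given length can be written in time polynomial in that length. To see this, colour each pair $i<i'$ by the equalities and similarities among $a_i,b_i,a_{i'},b_{i'}$. By Ramsey's theorem, some fixed colour has monochromatic sets of every size, and this colour determines the table.

Consequently, we can construct diagonals $(a_i,b_i)$ of $X$-vectors whenever the comparison on $X$ has degree at least 2. If some attribute has degree 2, we use it. Otherwise we are in the *ladder case*. Two attributes then have values with $x_i\approx y_{i'}\Leftrightarrow i\le i'$ and $x'_i\approx y'_{i'}\Leftrightarrow i\ge i'$. We put $a_i=(x_i,x'_i)$ and $b_i=(y_i,y'_i)$, so that
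$$(x_u,x'_v)\approx b_i\iff u\le i\le v.\tag{3}$$
Attributes that are not mentioned have the same value in all tuples, and so never change.

**Theorem 2 (dichotomy for chains).** Let $M$ be a chain. If two consecutive MDs are wide, then $\mathit{RA}^{\mathrm{tab}}(\mathcal Q_S,M)$ is $\Theta_2^p$-complete. Otherwise $\mathit{RA}^{\mathrm{tab}}(\mathcal Q,M)$ is in PTIME for every simple $\mathcal Q$.

*Proof.* Only hardness remains. Let $m_j$ and $m_{j+1}$ be wide. On each of $X_0,\dots,X_{j-2}$, give all $R$-tuples one vector and all $S$-tuples a dissimilar one. Then the MDs before $m_j$ never apply.

Number the vertices $3,6,\dots,3n$. Take diagonals $(p_e,q_e)_{e\in E\cup\{*\}}$ for $X_{j-1}$ and $(a_i,b_i)_{0\le i\le3n}$ for $X_j$. Let $0,1$ be two values of an attribute $C\in X_{j+1}$. Put $\lambda=n+2$ and $\Lambda=\lambda(|E|+1)$. The instance has the following tuples, shown on $(X_{j-1},X_j,C)$:

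- For each edge $e=\{u,v\}$ with $u<v$, a *group* consisting of $R(p_e,a_0,0)$ and $\lambda$ copies each of $S(q_e,a_u,0)$ and $S(q_e,a_v,0)$. In the ladder case, the group also has $\lambda$ copies of $S(q_e,(x_u,x'_v),0)$.
- For each vertex $v$, a tuple $s_v=S(q_*,b_v,1)$.
- For each $i\le3n$ not divisible by 3, $\Lambda$ copies of the *guard* $S(q_*,b_i,i\bmod2)$.

The clusters of $m_j$ are the groups, and each group takes one $X_j$-vector. The choices $a_u$ and $a_v$ cost the same. Let $\beta$ be the total cost on $X_j$ when every group makes one of these two choices.

In the ladder case, these choices preserve $3\lambda$ values on the two ladder attributes. The *mixed* vector $(x_u,x'_v)$ preserves $4\lambda$, and any other vector at most $2\lambda+1$. With a single attribute, $a_u$ and $a_v$ preserve $\lambda$ values and any other choice at most one. Hence a choice that is neither $a_u$, $a_v$ nor mixed costs at least $\lambda-1>n$ more.

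If some group takes its mixed vector, then by (3) its $R$-tuple becomes similar to the guards at $u+1$ and $u+2$. These disagree on $C$, so the total cost is at least $\beta-\lambda|E|+\Lambda>\beta+n$.

So, in a resolved instance of cost at most $\beta+n$, every group takes $a_v$ for an end $v$ of its edge. The chosen ends form a vertex cover $V'$. The tuples of a group end with a common $C$-value, which must be 0 because the group has more than $n$ tuples. For $v\in V'$, the tuple $s_v$ shares a cluster with a group, so it changes. The cost is thus at least $\beta+|V'|$.

This cost is attained for every choice of ends. In $D$, all $R$-tuples have $X_j$-vector $a_0$. So the clusters of $m_{j+1}$ contain only group tuples, and the first step leaves $C$ unchanged. Afterwards they contain only group tuples and the $s_v$ with $v\in V'$, and we give them the value 0.

Every minimum cover is the set of chosen ends for some choice. So the MRIs yield exactly the minimum covers $V'$, and they change $s_v$ exactly when $v\in V'$. No other tuple has both $q_*$ and $b_v$. Hence the values of $s_{v_0}$ form a resolved answer iff no minimum cover contains $v_0$. □

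An unchangeable attribute can also supply the missing degree. The next reduction uses the fact that the chase may undo a match made in an earlier step.

**Theorem 3 (dichotomy for filtered pairs).** Let $M=(m_1,m_2)$ be a filtered pair with $m_1$ wide. If $m_2$ is wide, then $\mathit{RA}^{\mathrm{tab}}(\mathcal Q_S,M)$ is $\Theta_2^p$-complete. Otherwise $\mathit{RA}^{\mathrm{tab}}(\mathcal Q,M)$ is in PTIME for every simple $\mathcal Q$.

*Proof.* Tractability follows from Theorem 1(a). If $X_1$ has degree at least 2, the previous reduction works with $F$ constant. Otherwise, number the edges $1,\dots,\mu$, and choose values of one attribute $B\in X_1$ and vectors for $F$ in one of two ways.

- *Case I: $F$ has degree at least 2.* Take a diagonal $(f_i,g_i)_{1\le i\le\mu+1}$ for $F$, and dissimilar values $x^+,x^-$ for $B$. Put $y^+=x^+$, and $x_e=y_e=x^-$ for every edge $e$.
- *Case II: $X_1$ and $F$ both have degree 1.* For indices $0,\dots,\mu+1$, take $x_i\approx y_{i'}\Leftrightarrow i\le i'$ for $B$, and $f_i\approx g_{i'}\Leftrightarrow i\ge i'$ for $F$. Put $x^+=x_0$, $y^+=y_0$ and $x^-=x_{\mu+1}$.

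Orient the edges, and let $h(v)$ be the number of edges with head $v$. Take a diagonal $(p_v,q_v)_{v\in V\cup\{*\}}$ for $X_0$. Put $\lambda=n+1$ and $\Lambda=3\lambda(\mu+1)$. Tuples are shown on $(X_0,B,F,C)$, with $C\in X_2$.

- The *group* of a vertex $v$ has $\lambda$ copies of $R(p_v,x_e,f_e,c)$ for each incident edge $e$. Here $c=1$ if $v$ is the head of $e$, and $c=0$ otherwise.
- This group also has copies of $S(q_v,x^-,g_{\mu+1},0)$ and $S(q_v,x^+,g_{\mu+1},0)$. Their numbers are such that, in the whole group, $x^-$ occurs $\Lambda$ times and $x^+$ occurs $\Lambda+\lambda h(v)-1$ times.
- Each edge $e$ has two *links*, $S(q_*,y_e,g_e,0)$ and $S(q_*,y_e,g_e,1)$, and $\Lambda$ copies of the *anchor* $S(q_*,y^+,g_e,0)$.

The clusters of $m_1$ are the groups. Their $S$-tuples never lie in a cluster of $m_2$, because $g_{\mu+1}$ is similar to no $f_e$. In $D$, there is one $m_2$-cluster per edge, consisting of its $2\lambda$ $R$-tuples and its two links.

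Call a group *on* if it takes $x^+$, and *off* if it takes $x^-$. Each $R$-tuple of a group that is on becomes adjacent to the anchors of its edge. Each $R$-tuple of a group that is off keeps the $C$-value it received in the first step. Indeed, in Case I its new cluster is contained in its old one, and in Case II it becomes isolated.

Let $\beta$ be the cost on $B$ when all groups are off. Switching groups on saves at most $\lambda\mu$ on $B$. If a group takes a third value, or the anchors of some edge change, the total cost is at least $\beta-\lambda\mu+\Lambda-\lambda>\beta+\mu+n$.

Otherwise, let $V'$ be the set of vertices that are on. The cost on $B$ is $\beta+|V'|-\lambda\sum_{v\in V'}h(v)$. The $R$-tuples of these vertices end with $C=0$, which costs $\lambda\sum_{v\in V'}h(v)$. The two links of each edge end with the same value, which costs at least $\mu$ in total. An edge with both ends off costs at least $\lambda$ more. The total is therefore at least
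$$\beta+\mu+|V'|+\lambda\cdot(\text{number of edges not covered by }V').$$

For a vertex cover $V'$, this bound is attained. In the first step, give the cluster of $e$ the value 1 if its head is off, and 0 otherwise. In the second step, give 0 to every cluster that contains an anchor.

Since $\lambda>n$, the sets $V'$ arising from MRIs are exactly the minimum covers. So $S(q_{v_0},x^-,g_{\mu+1},0)$ holds in all MRIs iff no minimum cover contains $v_0$. □

## 6 Dependencies on a Single Predicate

The running example of [3] is the following pair on $R(A,B,C)$:
$$R[A]\approx_A R[A]\to R[B]\doteq R[B],\qquad R[B]\approx_B R[B]\to R[C]\doteq R[C].\tag{4}$$
Now every tuple is adjacent to itself, and so always lies in a cluster. This changes the criterion. Call a diagonal *detached* if some value is dissimilar to all of its members.

**Theorem 4.** Let $M$ be the pair (4). Suppose that $\approx_A$ has arbitrarily large sets of mutually dissimilar values and $\approx_B$ has arbitrarily long detached diagonals. Then $\mathit{RA}^{\mathrm{tab}}$ is $\Theta_2^p$-complete for the query $R(x,y,z)$. If either condition fails, it is in PTIME for every simple query.

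*Proof. Hardness.* Let $V=\{1,\dots,n\}$ and $\lambda=n+2$. Take a diagonal $(a_i,b_i)_{0\le i\le n}$ and a value $o$ dissimilar to all its members. The table is obtained as in Section 5. We create the following groups, each with its own $A$-value, these values being mutually dissimilar.

- For an edge $\{u,v\}$: $\lambda$ tuples with $B=a_u$, $\lambda$ with $B=a_v$ and one with $B=o$, all with $C=0$.
- For a vertex $v$: $\lambda+1$ tuples with $B=b_v$, $\lambda$ with $B=b_0$ and one with $B=o$, all with $C=1$.

Let $\beta$ be the least possible cost on $B$, and consider a resolved instance of cost at most $\beta+n$. Each edge group takes $a_v$ for one of its ends $v$. Each vertex group takes $b_v$, or takes $b_0$ at an extra cost of 1. If an edge group took $a_v$ while the group of $v$ took $b_v$, one of them would change more than $n$ values of $C$. So the vertices that take $b_0$ form a cover $V'$, and the cost is at least $\beta+|V'|$.

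Conversely, given a cover $V'$, let its vertices take $b_0$, the other vertices $b_v$, and each edge some $a_v$ with $v\in V'$. Then no edge group is similar to a vertex group. In the first step, give $C=1$ to the cluster formed by the tuples with $B=o$. Give $C=0$ to every other cluster that meets an edge group. Now every group has a tuple with its original $C$-value, so the second step can restore all values of $C$. The cost is $\beta+|V'|$.

Hence the tuple of the group of $v_0$ with values $b_{v_0}$ and 1 is in every MRI iff no minimum cover contains $v_0$.

*The condition on $\approx_A$ fails.* Then $m_1$ has boundedly many clusters, and so does $G_2(D_1)$. A resolved instance is determined by one value for each of these clusters. The legality of the second step is witnessed by the $C$-values in $D_1$ of at most two tuples per cluster. We enumerate all these data, and test whether the witnesses' values extend to a legal first step. This lists all resolved instances in polynomial time.

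*The condition on $\approx_B$ fails.* Let detached diagonals have length at most $k$. If $G_2(D)$ is connected, the first step gives all tuples one $C$-value, which never changes again. We enumerate this value and optimize each $m_1$-cluster separately.

Otherwise, the set $Z^0$ of $B$-values in $D$ splits into two non-empty parts with no similarities between them. Each pair $a_i,b_i$ of a diagonal in $Z^0$ lies in one part, and the pairs in one part form a detached diagonal. So diagonals in $Z^0$ have length at most $2k$.

Fix a pattern $\pi$. Call a $B$-value *new* if it is neither in $Z^0$ nor the $B$-constant of $\pi$. We show that boundedly many new values suffice.

Consider the similarity graph on the $B$-values of $D_1$. It has no $k+2$ mutually dissimilar values, since these would give a detached diagonal of length $k+1$. Take a maximal set of mutually dissimilar values, and connect it within each component by shortest paths, which have at most $2k+2$ vertices. Add one new value from each component that has any. The resulting set $W$ is bounded, and in each component it is connected and dominating.

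Replace every new value outside $W$ by the new value added for its component. This preserves the clusters of $G_2(D_1)$, the legality of both steps, the cost and the truth value of $\pi$.

It therefore suffices to try all restrictions of the table for $B$ that retain boundedly many new values. Each has bounded diagonals, because a value outside $Z^0$ occurs in at most two pairs of a diagonal.

For each restriction, copy every tuple into a second predicate $S$, and use the two-predicate version of (4). A tuple and its copy are always adjacent and remain equal. So the chase sequences correspond, with costs doubled, and the algorithm of Section 4 computes $\mathit{opt}$ and $\mathit{opt}_\pi$. □

**Example 3.** Let $\approx_A$ be equality on an infinite domain. Let $B$ range over $\{1,\dots,r\}\times\mathbb N$, with two values similar when they share a coordinate. There are at most $r$ mutually dissimilar $B$-values.

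For $r=2$, the values $(1,i),(2,i)$ form diagonals, so the two-predicate chain is $\Theta_2^p$-complete. However, the values dissimilar to any given value are mutually similar, so (4) is tractable. For $r=3$, the value $(3,0)$ detaches these diagonals for $i\ge1$, and (4) is $\Theta_2^p$-complete too. □

## 7 Unrestricted Update Values

We return to the problem $\mathit{RA}$ as defined in [3]. Call an operator *standard* if it is equality on the strings over a fixed alphabet, an operator on a finite domain, or a tolerance as in Example 2.

**Corollary 1.** If all attributes have standard operators, Theorems 2–4 hold with $\mathit{RA}$ in place of $\mathit{RA}^{\mathrm{tab}}$.

*Proof.* The lower bounds do not restrict the update values, so they only need explicit patterns. For equality, use distinct strings. For tolerances, use Example 2, whose diagonals are detached by the point $(2,2)$, padded with zeros.

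For the upper bounds, we compute tables that preserve $\mathit{opt}$ and $\mathit{opt}_\pi$. A chase sequence on $s$ tuples introduces at most $q=\ell s$ values per attribute. For a finite domain, we admit all values. For equality, we admit the constants of $D$ and $\mathcal Q(\bar c)$, and $q$ other values.

For a tolerance we use the idea behind clock regions [1]. Let $\Phi$ consist of 0 and the fractional parts of the coordinates of these constants. Insert $dq$ rationals into each gap of $\Phi\cup\{1\}$. Admit the points of $[0,L]^d$ whose fractional parts all lie in the enlarged set. There are polynomially many, since $L$ and $d$ are fixed.

Whether $|x-y|\le1$ depends only on the integer parts of $x,y$ and the order of their fractional parts. Given a chase sequence, map its fractional parts into the enlarged set by an order-preserving injection that fixes $\Phi$. For equality, rename the values that are not constants injectively into the table. The result is a chase sequence over the tables, with the same cost and the same truth value for each pattern. □

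So a chain that alternates equality on strings with a tolerance on a fixed interval is tractable for simple queries, whatever its length. The degree of the polynomial depends on the chain and on $L$. Unless $\mathrm P=\mathrm{NP}$, no algorithm for Example 1 is polynomial in both the data and $L$: the values $0,2,\dots,6n$ form a diagonal that suffices for the reduction in Theorem 2.

We have not classified filtered pairs with a narrow first MD and a wide second MD, nor general acyclic sets of MDs.
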